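# HOW MUCH ORACLE ERROR MAKES PARALLEL MARKOV SAMPLING EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel samplers draw several positions per round from single-site conditional distributions. When these conditionals are exact, a hidden random schedule reduces the error on a long binary Markov chain but cannot remove it, and the randomness must be spent in the first round. We determine how much inaccuracy in the conditionals these two limits tolerate. Let $R$ be a sufficiently large round budget and put $L=2^{R-1}$. For every known stationary finite-state chain with a strictly positive kernel, we construct conditionals, uniformly within $e^{-\Omega(L)}$ of the true ones, with which a random $R$-round schedule samples the chain exactly at every length. For the symmetric binary chain with correlation $\rho\in(0,1)$ and length $n\ge2L$, we prove matching lower bounds over all randomized adaptive policies. The least mean per-site error in the conditionals that permits exact sampling is $\Theta(\rho^L/L)$. If the first batch is fixed, it is $\Theta(\rho^{L/2}/L)$. Between these thresholds, and for $t=n\rho^{2L}/L\ge1$, a first batch with $h$ nats of entropy gives optimal KL error $\exp(-\Theta(h^2/t))$. This law holds from $h$ of order $t+\log n$ up to order $t\rho^{-L}$, where the optimum becomes zero. For bounded $t$, exact sampling in this regime needs $\Theta(\sqrt{n/\log n})$ bits of initial randomness.

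**Keywords:** parallel sampling, Markov chains, inexact conditionals, randomized scheduling, exact sampling.

## 1 INTRODUCTION

A parallel sampler has two sources of error. Its single-site conditionals may be wrong, and it ignores the dependence among positions drawn in the same round. For a deterministic schedule, the two errors add in forward KL divergence (Ben-Hamu et al., 2025). For a hidden random schedule, they can cancel. Can a tiny error of the first kind cancel all error of the second? If so, how tiny can it be, and how much initial randomness does the cancellation need?

These questions start from Anonymous (2026), who study the symmetric binary chain with correlation $\rho$ and exact conditionals. For length $n$ and $R$ rounds, write
$$L=2^{R-1},\qquad u=\rho^L,\qquad t=nu^2/L .$$
For bounded $t$, they show that a first batch with $h$ nats of entropy gives optimal KL error $\Theta(t\max\{e^{-h},1/L\})$. So the error has a floor of order $t/L$, and randomness cannot be postponed to later rounds. They leave open the corresponding frontiers for inexact conditionals.

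We keep their interface and let the *oracle*, which supplies the conditionals, deviate from the target. The oracle sees only the partially revealed sequence. Without a limit on its error the problem is trivial, because the choice of positions can spell out a sample (Appendix C.2). What matters is the size of the error.

**Can a small oracle error make the output exact?** It can, for every strictly positive finite-state chain, and the error needed is doubly exponentially small in $R$ (Theorem 1). For the symmetric chain with $\rho=1/2$, seven rounds with the true conditionals cannot be exact at any length $n\ge128$. After each conditional is moved by at most $2^{-56}$ in total variation, seven rounds are exact at every length.

**How small can the error be?** On the symmetric chain, the least mean oracle error that allows exact sampling is $\Theta(u/L)$ (Theorem 2). The floor $t/L$ persists for all oracles whose error is uniformly below a small multiple of $u/L$. At a mean error only a constant factor larger, the floor disappears.

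**When is initial randomness still needed?** With a fixed first batch, the threshold rises to $\Theta(\sqrt u/L)$. Between the two thresholds, for $t\ge1$ and $h$ at least of order $t+\log n$, the optimal error is $\exp(-\Theta(h^2/t))$ until it vanishes at $h=\Theta(t/u)$ (Theorem 3). For bounded $t$, the exact-oracle error order stops improving after about $\log\log n$ nats. An inexact oracle can use order $\sqrt{n/\log n}$ nats, and needs them to be exact.

The construction rests on one observation. If two adjacent sites are both nearly stationary, their joint law is the average of two nearby laws: in one the left site is exactly stationary, and in the other the right site is. A hidden coin chooses which site enters the first batch. The site that is passed over carries the missing correlation.

Section 3 states the results, after a review of earlier work. Section 4 gives the construction and the first threshold, and Section 5 treats initial randomness. Section 6 gives a four-site example that can be checked by hand.

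## 2 Related work

The closest work is Anonymous (2026). Our threshold lower bounds use their correlation statistic, their estimates for it (Lemma 5) and their martingale argument, to which we add a term for oracle error. The dichotomy for first batches in Section 5.1 is also theirs. The exact samplers that match these bounds, and both sides of the new entropy frontier, need different arguments.

Wen et al. (2026, Theorem 11) show that deterministic policies need $\lceil\log_2(n+1)\rceil$ rounds to sample the symmetric chain exactly, and $\log_2\log n+O(1)$ rounds for constant error. Changing the oracle cannot help such policies, because the two errors add. Li et al. (2026a) separate random from deterministic schedules on mixture targets and show that the separation survives predictor error. Wu (2026) proves round separations with exact conditionals on balanced strings and related targets.

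The idea that a schedule mixture can benefit from conditionals other than the true ones is not ours. Li et al. (2026b) give a local analysis of how much dependence a mixture retains and what restoring it costs in conditional loss. Our results concern exact equality of laws at a fixed interaction strength, uniformly in the length, with lower bounds over all adaptive policies. Huang (2026) determines the shared randomness needed to sample permutations, in a model whose conditionals are unrestricted and may read the shared seed.

We complete gaps by bisection, as in Bansal et al. (2026). Choosing a random site whose value is exactly stationary resembles a strong stationary time (Aldous & Diaconis, 1987), although our choice is not a stopping time. To save entropy we use two standard ideas: random codebooks from channel resolvability (Han & Verdú, 1993), and a rarely used residual distribution from exact common information (Kumar et al., 2014; Yu & Tan, 2020).

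## 3 Setup and main results

Let $K$ be a known strictly positive Markov kernel on an alphabet of size $q\ge2$. Let $\pi$ be its stationary law and $P$ its stationary path law on the sites $[n]$.

An *oracle* assigns a distribution $O_j(\cdot\mid A,x_A)$ to every revealed set $A$, assignment $x_A$ and site $j\notin A$. These distributions need not be the conditionals of a common joint law. A *policy* chooses each batch from the history and an independent random tape. The values in the batch are drawn independently from the oracle and are never changed. An *$R$-round sampler* consists of an oracle and a policy that reveals every site within $R$ rounds on every run.

Write $Q$ for the output law after averaging over the tape. The sampler is *exact* if $Q=P$. Its first batch is $B_0$, with Shannon entropy $H(B_0)$. Logarithms are natural unless a base is shown.

The oracle's error at $(j,A,x_A)$ is the total variation distance between $O_j(\cdot\mid A,x_A)$ and $P(X_j\in\cdot\mid X_A=x_A)$. We summarize it in two ways.

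- The *uniform error* $\varepsilon$ is the maximum over all $(j,A,x_A)$.
- The *mean error* is $\eta=\mathbb E\Delta/n$, where $\Delta$ is the sum of the errors of the $n$ draws made in a run.

Thus $\eta\le\varepsilon$, and the model of Anonymous (2026) is the case $\varepsilon=0$.

### 3.1 Exact sampling for finite-state chains

Put $\kappa=\min_{y,z}K(y,z)$ and $d(k)=\max_y\mathrm{TV}(K^k(y,\cdot),\pi)$.

**Theorem 1 (Exact sampling at every length).** *Let $R\ge3$ and $L=2^{R-1}$, and suppose that $\beta:=d(L-2)/\kappa^2\le1/2$. For every $n$ there is an exact $R$-round sampler with*
$$\varepsilon\le\frac{2\beta}{\kappa},\qquad \eta\le\frac{2\beta}{\kappa(L-1)}.$$
*Its batches do not depend on sampled values.*

Since $d(k)\le(1-\kappa)^k$, the hypothesis holds for all large $R$. If $K$ is reversible with nonconstant spectral radius $\rho$, the two bounds are $O_K(\rho^L)$ and $O_K(\rho^L/L)$.

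### 3.2 The sharp binary thresholds

The other two theorems concern the symmetric chain
$$K(y,z)=\frac{1+\rho yz}{2},\qquad y,z\in\{-1,1\},\quad 0<\rho<1,\tag{1}$$
for which $d(k)=\rho^k/2$. Keep the notation $L,u,t$ of the introduction. Our $t$ agrees with that of Anonymous (2026) up to a factor of at most two. Positive constants $c,C,R_0$ and implied constants depend only on $\rho$. Define
$$\gamma=\frac{(1-\rho^2)^2}{(1+\rho^3)^2},\qquad D=\frac{4(1+\rho)}{(1-\rho)^2},\qquad \eta_0=\frac{\gamma u}{4DL},\qquad \eta_1=\frac{\gamma\sqrt u}{8DL}.$$

**Theorem 2 (Two thresholds for oracle error).** *Consider the chain (1) with $R\ge2$ and $n\ge2L$.*

*(i) Every $R$-round sampler satisfies*
$$D_{\rm KL}(P\|Q)\ge2n(\eta_0-\varepsilon)_+^2,\qquad \mathrm{TV}(P,Q)\ge1-\frac{2\eta}{\eta_0}-2e^{-n\eta_0^2/8}.$$

*(ii) If $B_0$ is fixed and $\varepsilon\le\eta_1/2$, then $D_{\rm KL}(P\|Q)\ge ct$.*

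*(iii) For $R\ge R_0$, exact $R$-round samplers obey the following bounds.*

| First batch | Necessary | Achievable by one sampler |
|---|---|---|
| Unrestricted | $\eta\ge\eta_0$ | $\eta\le Cu/L$ and $\varepsilon\le Cu$ |
| Fixed | $\eta\ge\eta_1$ | $\eta\le C\sqrt u/L$ and $\varepsilon\le C\sqrt u$ |

*The least mean errors are therefore $\Theta(u/L)$ and $\Theta(\sqrt u/L)$.*

As $n\eta_0^2=\Theta(t/L)$, part (i) extends the known floor to every $\varepsilon\le\eta_0/2$. The theorem also fixes the number of rounds. As $\varepsilon\to0$, sampling (1) exactly at all lengths with uniform error $\varepsilon$ takes $\log_2\log(1/\varepsilon)+O(1)$ rounds.

### 3.3 The first-batch entropy frontier

Let $\mathsf E(h,\bar\eta)$ be the infimum of $D_{\rm KL}(P\|Q)$ over $R$-round samplers with $H(B_0)\le h$ and $\eta\le\bar\eta$. Later randomness and adaptation are unrestricted.

**Theorem 3 (Entropy frontier between the thresholds).** *For the chain (1), suppose that*
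$$R\ge R_0,\qquad t\ge1,\qquad Cu/L\le\bar\eta\le c\sqrt u/L,\qquad h\ge C(t+\log n).$$
*Then*
$$\mathsf E(h,\bar\eta)=\begin{cases}\exp\big(-\Theta(h^2/t)\big),& h\le ct/u,\\[2pt] 0,& h\ge Ct/u,\end{cases}$$
*and the value zero is attained.*

For large $R_0$ we have $C(t+\log n)\le ct/u$. Hence the least first-batch entropy of an exact sampler in this regime is $\Theta(t/u)=\Theta(nu/L)$. If $t$ is also bounded, then $L=\Theta(\log n)$ and this entropy is $\Theta(\sqrt{n/\log n})$.

## 4 The value of an inexact oracle

We first build the sampler of Theorem 1. We then show that, on the symmetric chain, its mean error has the least possible order.

### 4.1 Achieving exactness

**Lemma 4 (One coin).** *Let $\mu$ be a strictly positive law on pairs of symbols, with marginals $\mu_1,\mu_2$. Put*
$$g(y,z)=\frac{(\mu_2-\pi)(z)-(\mu_1-\pi)(y)}{q\,\mu(y,z)}.\tag{2}$$
*If $|g|<1$, then $(1+g)\mu$ is a probability law with first marginal $\pi$, and $(1-g)\mu$ is a probability law with second marginal $\pi$.*

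*Proof.* Both $\mu_1-\pi$ and $\mu_2-\pi$ sum to zero. So $g\mu$ has row sums $\pi-\mu_1$ and column sums $\mu_2-\pi$. ∎

A *field* is a nonnegative function of the value at one site. A *path law* is a probability law proportional to $P$ times a product of fields. Conditioning on a site multiplies by an indicator field. Under any path law, the intervals between revealed sites are conditionally independent.

If $n\le L$, bisection with the true conditionals proves Theorem 1. Assume from now on that $n>L$.

**The schedule.** The tape holds $J=\lfloor n/(L-1)\rfloor$ independent fair signs $\xi_1,\dots,\xi_J$. Set $S_1=1$. While $S_k+L\le n$, consider the two candidates
$$a_k=S_k+L-1,\qquad b_k=S_k+L.$$
Let $S_{k+1}=a_k$ if $\xi_k=1$, and $S_{k+1}=b_k$ otherwise. Call the other candidate $U_k$. The first batch is $S=\{S_1,S_2,\dots\}$.

Every other site has an offset $i\in\{1,\dots,L-1\}$ from the nearest site of $S$ on its left. Reveal it in round $R-v_2(i)$, where $2^{v_2(i)}$ is the largest power of two dividing $i$. This round lies between $2$ and $R$. Any two sites of such a round are separated by a site revealed earlier.

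**The law of the remaining sites.** Given $\xi$ and the first-round values $x_S$, we define path laws $\nu_1,\nu_2,\dots$ such that all fields of $\nu_k$ lie at sites at most $S_k+1$. Start from $\nu_1=P(\cdot\mid X_1=x_1)$.

Let $\mu$ be the law of $(X_{a_k},X_{b_k})$ under $\nu_k$. To the right of site $S_k+1$, the law $\nu_k$ evolves by $K$. Hence $\mu\ge\kappa^2$, and both marginals of $\mu$ are within $d(L-2)$ of $\pi$. The function $g_k$ given by (2) therefore satisfies
$$|g_k|\le\frac{2d(L-2)}{q\kappa^2}\le\beta .$$
Multiply $\nu_k$ by $1+\xi_kg_k(X_{a_k},X_{b_k})$. By Lemma 4, the result is a probability law under which $X_{S_{k+1}}$ has law $\pi$. Condition it on $X_{S_{k+1}}=x_{S_{k+1}}$ to obtain $\nu_{k+1}$.

After this conditioning, the multiplier is a field at $U_k\le S_{k+1}+1$ with values in $[1-\beta,1+\beta]$. So the induction continues. Call the last law $\nu_*$. It is $P(\cdot\mid X_S=x_S)$ reweighted by one such field at each $U_k$.

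**The oracle.** In the first round the oracle returns $\pi$. In later rounds it returns $\nu_*(X_j\in\cdot\mid X_A=x_A)$. At revealed sets that the schedule never produces, it returns the true conditionals. Appendix B.1 shows that $A$ determines $S$, so the oracle needs no access to the tape. Appendix B.2 proves the bounds on $\varepsilon$ and $\eta$.

**Exactness.** Fix $\xi$. Each later batch is conditionally independent under $\nu_*$, so rounds $2,\dots,R$ sample $\nu_*$ exactly. The output law is thus $Q_\xi(x)=\nu_*(x)\prod_k\pi(x_{S_k})$. By construction,
$$\pi(x_{S_{k+1}})\,\nu_{k+1}(x)=\big(1+\xi_kg_k(x_{a_k},x_{b_k})\big)\,\nu_k(x).$$
Set $g_k=0$ for unused signs and multiply these identities:
$$T_\xi(x):=\frac{Q_\xi(x)}{P(x)}=\prod_{k=1}^J(1+\xi_kg_k).\tag{3}$$
For fixed $x$, the number $g_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Averaging over $\xi_J,\xi_{J-1},\dots,\xi_1$ in turn gives $\mathbb E_\xi T_\xi(x)=1$. Hence $Q=P$, which proves Theorem 1.

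### 4.2 The lower bound

Now take the chain (1). For an integer $\ell\ge1$, define
$$F(x)=\sum_{1\le j-i\le\ell}\rho^{\ell-(j-i)}x_ix_j,\qquad \Phi(A,x_A)=\mathbb E_P[F\mid X_A=x_A].$$
Call two sites *$\ell$-exposed* if they are in the same batch, are at distance at most $\ell$, and have no earlier revealed site between them. The next lemma collects facts from Anonymous (2026, Lemma 6 and Appendix B.3). Appendix B.3 below recalls the proofs.

**Lemma 5.**

*(a) Flipping one revealed value changes $\Phi$ by at most $D$.*

*(b) If a batch is drawn independently from the true conditionals, the expectation of $\Phi$ drops by at least $\gamma\rho^\ell$ times the number of $\ell$-exposed pairs in the batch.*

*(c) If $2^k$ consecutive sites are revealed within $k\ge1$ consecutive rounds, they contain a $2^{k-1}$-exposed pair.*

An inexact oracle can offset the drop in (b), but by (a) it gains at most $D$ per unit of error.

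**Lemma 6 (Cost of compensation).** *Let $W$ count the $\ell$-exposed pairs of a run. For $a>0$, let $\mathcal G$ be the event $\gamma\rho^\ell W\ge Dna$. Then*
$$\mathrm{TV}(P,Q)\ge\Pr(\mathcal G)-\frac{2\eta}{a}-2e^{-na^2/8}.\tag{4}$$
*If $\Pr(\mathcal G)=1$, then $D_{\rm KL}(P\|Q)\ge2n(a-\varepsilon)_+^2$, and $Q=P$ implies $\eta\ge a$.*

*Proof.* Let $\Phi_r$ be the value of $\Phi$ after $r$ rounds. Let $\mathcal F_r$ contain the tape and the history of those rounds. Put
$$N=\sum_r\big(\Phi_{r+1}-\mathbb E[\Phi_{r+1}\mid\mathcal F_r]\big).$$
In each batch, replace the oracle's distributions by the true conditionals one site at a time. By Lemma 5(a), each replacement moves the conditional mean of $\Phi_{r+1}$ by at most $D$ times the oracle error at that site. Lemma 5(b) then gives, on every run,
$$F-\mathbb E_PF\le N-\gamma\rho^\ell W+D\Delta.\tag{5}$$

Exposing the independent draws of each batch one by one writes $N$ as a sum of $n$ martingale differences, each with conditional range at most $D$. Hoeffding's lemma gives
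$$\mathbb EN=0,\qquad \mathbb Ee^{\lambda N}\le e^{\lambda^2D^2n/8}\quad(\lambda\in\mathbb R).\tag{6}$$
The same bound holds for $F-\mathbb E_PF$ under $P$, since this equals $N$ when sites are drawn one at a time from the true conditionals.

Consider the output event $F-\mathbb E_PF<-Dna/4$. By (6), its $P$-probability is at most $e^{-na^2/8}$. By (5), it occurs on $\mathcal G$ unless $\Delta\ge na/2$ or $N\ge Dna/4$. These two exceptions have probabilities at most $2\eta/a$ and $e^{-na^2/8}$. This proves (4).

Suppose that $\Pr(\mathcal G)=1$. Taking expectations in (5) gives $\mathbb E_QF-\mathbb E_PF\le Dn(\eta-a)$, so exactness forces $\eta\ge a$. Also $\Delta\le n\varepsilon$. For $\lambda\ge0$, the variational inequality for KL gives
$$D_{\rm KL}(P\|Q)\ge-\log\mathbb E_Qe^{\lambda(F-\mathbb E_PF)}\ge\lambda Dn(a-\varepsilon)-\lambda^2D^2n/8 .$$
Take $\lambda=4(a-\varepsilon)_+/D$. ∎

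Divide an initial segment of the chain into $m=\lfloor n/(2L)\rfloor\ge n/(4L)$ consecutive *cells* of $2L=2^R$ sites. By Lemma 5(c), each cell contains an $L$-exposed pair on every run. So Lemma 6 applies with $\ell=L$, $a=\eta_0$ and $\Pr(\mathcal G)=1$. This proves Theorem 2(i). Together with Theorem 1, it also proves the first row of (iii).

## 5 When the randomness can wait

The sampler above spends its coins on the first batch. We now find the oracle error at which they can be postponed, and the entropy needed below that error.

### 5.1 A fixed first batch

Call a first batch *dense* if at least $m/2$ cells contain two of its sites at distance at most $L$. Otherwise call it *sparse*.

A cell without such a pair has $L$ consecutive sites outside the first batch. Indeed, two consecutive first-round sites in the cell enclose at least $L$ others, and a single one leaves at least $L$ on one side. These $L$ sites are revealed in rounds $2,\dots,R$, so they contain an $(L/2)$-exposed pair. Consequently,
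$$B_0\text{ sparse}\quad\Longrightarrow\quad\mathcal G\text{ holds with }\ell=L/2\text{ and }a=\eta_1.\tag{7}$$

*Proof of Theorem 2(ii) and the second row of (iii).* Let $B_0$ be fixed, so that $Q$ is a product law on $B_0$.

If $B_0$ is dense, choose $m/2$ or more disjoint pairs in it at distance at most $L$. By Pinsker's inequality, each has mutual information at least $u^2/2$ under $P$. The divergence from $P$ to a product law is at least the sum of these mutual informations, by subadditivity of entropy. Thus $D_{\rm KL}(P\|Q)\ge mu^2/4\ge t/16$, whatever the oracle.

If $B_0$ is sparse, Lemma 6 and (7) show that exactness requires $\eta\ge\eta_1$. For $\varepsilon\le\eta_1/2$ they give
$$D_{\rm KL}(P\|Q)\ge\frac{n\eta_1^2}{2}=\frac{\gamma^2}{128D^2}\cdot\frac{t}{uL}\ge ct,$$
because $uL\le\rho/(1-\rho)$.

For the upper bound, take the sampler of Theorem 1 with $R-1$ rounds and split its first round in two. Reveal site $1$ first, then $S\setminus\{1\}$. At $A=\{1\}$, let the oracle return the uniform law at all sites $j\ge L/2$, which include $S\setminus\{1\}$. The output law is unchanged. The additional errors sum to at most $\sum_{j\ge L/2}\rho^{j-1}=O(\sqrt u)$, and $n\ge2L$. Both claimed bounds follow. ∎

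### 5.2 Trading entropy for accuracy

Below the second threshold, (7) forces an accurate sampler to use dense first batches with constant probability. If $H(B_0)\le h$, one dense batch then has probability at least $e^{-2h}$. The values on it are drawn independently, and later rounds cannot change them. Appendix C.1 finds an event of probability $\exp(-O(h^2/t))$ on which this product law exceeds the target by a factor $e^{3h}$. The other batches can only add mass to that event, so the excess remains.

For the upper bound, we keep about $e^h$ randomly chosen sign sequences from Section 4.1. By (3), each $\log T_\xi$ has a sub-Gaussian upper tail with variance parameter $O(t)$. Their average density therefore stays below $1+u/L$, apart from an excess mass of $\exp(-\Omega(h^2/t))$. A branch of probability $O(u/L)$ supplies the missing mass. Appendices C.2 and C.3 give the details.

## 6 A finite certificate

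The cancellation is already visible for the chain (1) with $n=4$, $R=2$ and $\rho=1/4$. With the true conditionals, Anonymous (2026, Table 2) certify optimal KL errors of about $0.001954$ for deterministic policies and $0.000963$ for randomized ones.

**Proposition 7.** *This instance has an exact two-round sampler with $\varepsilon=1/8$.*

*Proof.* Draw uniform values on $\{2,3\}$ with probability $1/4$, and on $\{2,4\}$ otherwise. In round two, draw $X_1$ from its true conditional. By symmetry, it suffices to describe the remaining draw when $x_2=+$.

| Revealed | Site drawn | Oracle probability of $+$ | True probability |
|---|---|---|---|
| $x_3=+$ | 4 | $3/4$ | $5/8$ |
| $x_3=-$ | 4 | $1/2$ | $3/8$ |
| $x_4=+$ | 3 | $19/24$ | $25/34$ |
| $x_4=-$ | 3 | $13/24$ | $1/2$ |

Order the values of $(x_3,x_4)$ as $++,+-,-+,--$. The two branches contribute $(6,2,4,4)/64$ and $(19,13,5,11)/64$. Their sum, $(25,15,9,15)/64$, is the target law given $x_2=+$. ∎

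## 7 Discussion

On the symmetric chain, the two limits of exact-oracle sampling end at different scales. The error floor disappears at mean oracle error of order $\rho^L/L$. The need for a random first batch lasts until order $\rho^{L/2}/L$. Both scales are doubly exponentially small in the number of rounds. A bound on a model's conditional error therefore rules out exact sampling only if the bound is below the corresponding scale.

Our oracles are designed from a known target, and we do not claim that training finds them. The lower bounds cover only the symmetric chain. The thresholds are sharp in order for mean error, while for uniform error a factor of order $L$ remains between the bounds. The sampler of Theorem 3 makes large oracle errors on a rare branch, so that theorem also concerns mean error. Its frontier for $h$ below order $t+\log n$ is not determined here.

### Reproducibility statement

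All proofs appear in Sections 4–6 and the appendices. None relies on computation.

### AI use statement

An AI system produced the results and the text. The proofs have not been machine-checked.

## A GUIDE TO THE REMAINING PROOFS

Appendix B supplies the three facts deferred from Section 4: the oracle is well defined, its error is small, and Lemma 5 holds. Appendix C proves Theorem 3. Its lower bound uses (4) and (7), and its upper bound uses (3).

## B ORACLE-ERROR THRESHOLDS

### B.1 The revealed set determines the first batch

Let $A$ be the revealed set of Section 4.1 after round $r$, where $1\le r\le R-1$. Its smallest element is $1$. Its second element is at least $L$ if $r=1$, and equals $1+2^{R-r}\le1+L/2<L$ if $r\ge2$. So $A$ determines $r$.

In an interval $[S_k,S_{k+1})$, the revealed offsets are the multiples of $2^{R-r}$. There are exactly $2^{r-1}$ of them, whether the interval has length $L-1$ or $L$, because $L-1$ is odd. As long as $S_k+L\le n$, the site $S_{k+1}$ is therefore the $2^{r-1}$-th element of $A$ after $S_k$.

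This recovers $S$ and all signs that were used. Together with $x_S$, they determine $\nu_*$.

### B.2 The size of the oracle error

A path law is a Markov chain in each direction. Its forward transition from $y$ to $z$ is proportional to $K(y,z)f(z)$, where $f\ge0$ depends on the site but not on $y$. Since $\kappa\le K\le1$, every row dominates $\kappa f/\sum_zf(z)$. Each step therefore contracts total variation by a factor $1-\kappa$. Backward transitions have the same form with $K(z,y)$, and contract equally.

Reweight a path law by a field $\varphi$ at site $i$ with values in $[1-\beta,1+\beta]$. The marginal at $i$ moves in total variation by
$$\frac{\mathbb E|\varphi-\mathbb E\varphi|}{2\,\mathbb E\varphi}\le\beta,$$
since $\varphi$ has standard deviation at most $\beta$ and mean at least $1/2$. The conditional law given $X_i$ is unchanged. So the marginal at $j$ moves by at most $\beta(1-\kappa)^{|i-j|}$.

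Starting from $P(\cdot\mid X_A=x_A)$, add the fields of $\nu_*$ one at a time. The oracle error at $j$ is at most
$$\beta\sum_k(1-\kappa)^{|j-U_k|}.$$
The sites $U_k$ are distinct, and $\sum_{i\in\mathbb Z}(1-\kappa)^{|i|}\le2/\kappa$. This gives $\varepsilon\le2\beta/\kappa$. Summing over $j$ instead gives, on every run,
$$\Delta\le\frac{2\beta J}{\kappa}\le\frac{2\beta n}{\kappa(L-1)}.\tag{8}$$

### B.3 Proof of Lemma 5

Let $i\le j$ be unrevealed sites in the same unrevealed interval, with nearest revealed sites $l<i$ and $r>j$. Put $a=\rho^{i-l}$, $w=\rho^{j-i}$ and $b=\rho^{r-j}$. If a boundary is missing, set the corresponding $a$ or $b$ to zero. Direct summation gives, for $i=j$,
$$\mathbb E_P[X_i\mid x_A]=\frac{a(1-b^2)\,x_l+b(1-a^2)\,x_r}{1-a^2b^2}.\tag{9}$$
For $i<j$ it gives
$$\mathbb E_P[X_iX_j\mid x_A]=\frac{w+ab\,x_lx_r}{1+wab\,x_lx_r},\qquad \mathrm{Cov}_P(X_i,X_j\mid x_A)=\frac{w(1-a^2)(1-b^2)}{(1+wab\,x_lx_r)^2}\ge\gamma w.\tag{10}$$

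(a) Flip one revealed value, and couple the two conditional laws by sampling outward from it with shared uniform variables. Since $\rho>0$, this coupling is monotone. By (9), a site at distance $k$ disagrees with probability at most $\rho^k$. The expected number of disagreements is thus at most $(1+\rho)/(1-\rho)$. Each changes $F$ by at most $4/(1-\rho)$.

(b) A conditional pair moment has one of two forms. It may be a product of two linear forms with nonnegative coefficients, as in (9). Otherwise it is a nondecreasing function of the sign $x_lx_r$, as in (10). Hence, for a batch $B$,
$$\Phi(A\cup B,x)=\text{constant}+\sum_{i<j,\ i,j\in A\cup B}c_{ij}x_ix_j,\qquad c_{ij}\ge0,$$
with $c_{ij}\ge\rho^{\ell-(j-i)}$ when $j-i\le\ell$. Drawing $B$ from its joint conditional law preserves the mean of $\Phi$. Drawing it independently lowers the mean by $\sum c_{ij}\mathrm{Cov}_P(X_i,X_j\mid x_A)$, summed over pairs in $B$. Every term is nonnegative. By (10), each exposed pair contributes at least $\gamma\rho^\ell$.

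(c) The case $k=1$ is immediate. For $k>1$, we are done if the first of the $k$ rounds contains two of the sites at distance at most $2^{k-1}$. Otherwise some $2^{k-1}$ consecutive sites avoid that round, and induction applies. ∎

## C THE FIRST-BATCH ENTROPY FRONTIER

Assume the hypotheses of Theorem 3, with $C$ and $R_0$ large and $c$ small.

### C.1 Lower bound

Let $H(B_0)\le h\le t/(256u)$ and $\eta\le\eta_1/16$. We show that $\mathrm{TV}(P,Q)\ge\exp(-O(h^2/t))$. Pinsker's inequality then gives the KL bound. Since $h^2/t\ge h\ge1$, we may assume $\mathrm{TV}(P,Q)<1/4$.

**A likely dense batch.** We have $n\eta_1^2=\gamma^2t/(64D^2uL)$, so $2e^{-n\eta_1^2/8}\le1/8$ for large $R_0$. By (4) and (7), $B_0$ is sparse with probability at most $1/4+1/8+1/8=1/2$. Some dense set $b$ therefore has $\Pr(B_0=b)\ge e^{-2h}$, since otherwise $H(B_0)>h$.

Among the cells containing two sites of $b$ at distance at most $L$, keep $k\ge m/4$ whose indices have the same parity. Choose one such pair in each. Then
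$$t/16\le ku^2\le t.$$
Let $P_i$ be the target law of pair $i$. Let $V_i$ be the product of the two first-round oracle distributions on it, and put $V=\bigotimes_iV_i$. Successive pairs are more than $2L$ apart. So, for the values $y$ on these $2k$ sites,
$$P(y)\le(1+u^2)^k\prod_iP_i(y_i)\le e^t\prod_iP_i(y_i),\qquad Q(y)\ge e^{-2h}V(y).\tag{11}$$

**Each pair has an overweighted value.** Put $\lambda_i=V_i/P_i$ and $\Lambda=4/(1-\rho)$. Then $P_i\ge1/\Lambda$ and $\lambda_i\le\Lambda$. Let $y_i^*$ maximize $\lambda_i$, with value $\lambda_i^*$. Let $w\ge u$ be the correlation of the pair. Since $V_i$ is a product law,
$$\lambda_i(++)\,\lambda_i(--)=\Big(\frac{1-w}{1+w}\Big)^2\lambda_i(+-)\,\lambda_i(-+).$$
Thus one of the values $++$ and $--$ has ratio at most $\lambda_i^*(1-w)/(1+w)$. That value has target probability $(1+w)/4$. It follows that $1=\mathbb E_{P_i}\lambda_i\le\lambda_i^*(1-w/2)$. Hence
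$$\log\lambda_i^*\ge u/2,\qquad V_i(y_i^*)\ge1/\Lambda.$$

**A change of measure.** Put $\theta=256hu/t\le1$, and define
$$\nu=\bigotimes_i\big((1-\theta)V_i+\theta\,\delta_{y_i^*}\big),\qquad G=\sum_i\log\lambda_i(y_i).$$
Bounding the KL divergence of each factor by its $\chi^2$ divergence gives
$$D_{\rm KL}(\nu\|V)\le k\theta^2\Lambda=O(h^2/t).$$
Since $\mathbb E_{V_i}\log\lambda_i\ge0$, we also have $\mathbb E_\nu G\ge k\theta u/2\ge8h$.

Choose $C_1\ge\log\Lambda$ such that $z\log^2z\le C_1(z\log z-z+1)$ on $[0,\Lambda]$. This is possible because the ratio of the two functions extends continuously to that interval. Integrating at $z=\lambda_i$ against $P_i$ gives $\mathbb E_{V_i}\log^2\lambda_i\le C_1\mathbb E_{V_i}\log\lambda_i$. Also $\log^2\lambda_i^*\le C_1\log\lambda_i^*$. Therefore $\mathrm{Var}_\nu G\le C_1\mathbb E_\nu G$.

As $h\ge C_1$, Chebyshev's inequality shows that the event $\mathcal E=\{G\ge4h\}$ has $\nu(\mathcal E)\ge1/2$. Data processing gives $D_{\rm KL}(\nu\|V)\ge\frac12\log(1/V(\mathcal E))-\log2$. Hence
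$$V(\mathcal E)\ge\exp(-O(h^2/t)).$$
Finally, (11) and $h\ge t$ give $P(\mathcal E)\le e^{t-4h}V(\mathcal E)\le e^{-3h}V(\mathcal E)$. Thus
$$\mathrm{TV}(P,Q)\ge(e^{-2h}-e^{-3h})\,V(\mathcal E)\ge\exp(-O(h^2/t)).\qquad∎$$

### C.2 A branch that spells out its sample

We can modify the oracle of Section 4.1 so that any law invariant under $x\mapsto-x$ can also be sampled, in three rounds and with first batch $\{2\}$ or $\{3\}$. The tape draws $Y$ from the desired law. The first-round value is uniform.

- Suppose that $Y_j=Y_2$ for some $j\ne2$. Reveal site $2$, then all other sites with $Y_j=Y_2$, then any remaining sites. The oracle returns the point mass at $x_2$ when $A=\{2\}$, and at $-x_2$ when $A\supsetneq\{2\}$.
- Otherwise reveal site $3$, then all remaining sites except $2$, then site $2$. The oracle returns the point mass at $x_3$ when $A=\{3\}$, and at $-x_3$ when $A=[n]\setminus\{2\}$.

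In both cases the output is $Y$ times an independent fair sign, so it has the desired law.

Every nonempty revealed set queried in Section 4.1 contains site $1$ and omits both $2$ and $S_2+1$. None of the sets above has this form. The modification therefore leaves every $Q_\xi$ unchanged.

### C.3 Upper bound

Put
$$M=\lfloor e^h\rfloor-2\ge e^h/2,\qquad \Gamma=e^{h/8},\qquad \zeta=u/L.$$
Since $t\ge1$ and $h\ge8\log n$, we have $\zeta\ge1/n\ge1/\Gamma$. In Section 4.1, $\beta=\Theta(u)$. So $v:=J\beta^2=\Theta(t)$ and $J\beta=\Theta(t/u)$.

**A tail bound.** Fix $x$ and $p\ge1$. We have $(1+\xi_kg_k)^p\le e^{p\xi_kg_k}$ and $\cosh(p\beta)\le e^{p^2\beta^2/2}$. Averaging the signs in (3) in reverse order gives $\mathbb E_\xi T_\xi(x)^p\le e^{p^2v/2}$. Taking $p=h/(8v)\ge1$ yields
$$\mathbb E_\xi\big[T_\xi(x)\,\mathbf 1\{T_\xi(x)>\Gamma\}\big]\le\Gamma^{1-p}e^{p^2v/2}=\Gamma e^{-h^2/(128v)}.\tag{12}$$

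**A random codebook.** Draw $M$ independent sign sequences, and let $Q'$ be the average of their laws $Q_\xi$. For fixed $x$, the variables $T_\xi(x)\mathbf 1\{T_\xi(x)\le\Gamma\}$ lie in $[0,\Gamma]$ and have mean at most one. By Hoeffding's inequality, their average exceeds $1+\zeta$ with probability at most
$$\exp(-2M\zeta^2/\Gamma^2)\le\exp(-e^{h/2}).\tag{13}$$
Define the excess mass
$$\omega=\sum_x\big(Q'(x)-(1+\zeta)P(x)\big)_+ .$$
By (12) and (13), its expectation is at most the right side of the next display. So some codebook has
$$\omega\le\Gamma\Big(e^{-h^2/(128v)}+\exp(-e^{h/2})\Big).\tag{14}$$

If $h\ge8J\beta$, we can do better. Then $T_\xi\le e^{J\beta}\le\Gamma$ everywhere. Since $e^{h/2}\ge n^4$, a union bound in (13) over all $2^n$ sequences gives a codebook with $\omega=0$. Fix a codebook satisfying (14), with $\omega=0$ in this case.

**Supplying the missing mass.** Define the probability laws
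$$Z=\frac{\big((1+\zeta)P-Q'\big)_+}{\zeta+\omega},\qquad Q=\frac{Q'+\zeta Z+\zeta P}{1+2\zeta}.$$
The construction of Section 4.1 commutes with a global sign flip. So $Q'$ and $Z$ are flip-invariant, as is $P$.

To sample $Q$, run a uniformly chosen codeword with probability $1/(1+2\zeta)$. Otherwise run the branch of Appendix C.2 for the law $(Z+P)/2$. There are at most $M+2\le e^h$ possible first batches, so $H(B_0)\le h$. By (8), the mean oracle error is at most $O(u/L)+2\zeta=O(u/L)$.

Wherever $Q'\le(1+\zeta)P$ we have $Q\le P$, and elsewhere $Z=0$. Hence $\mathrm{TV}(P,Q)\le\omega$. Moreover $P/Q\le3/\zeta\le3\Gamma$. Therefore
$$D_{\rm KL}(P\|Q)\le\sum_{x:\,P(x)>Q(x)}\frac{P(x)}{Q(x)}\big(P(x)-Q(x)\big)\le3\Gamma\omega .$$
By (14) and $h\ge Ct\ge C$, this is at most $\exp(-\Omega(h^2/t))$. When $h\ge Ct/u$, we have $\omega=0$ and the sampler is exact. This completes the proof of Theorem 3. ∎
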